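\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{lmodern,mathtools,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\defeq}{\coloneqq}

\title{The Price of Similarity: A Sharp Bound on the Power Lost by Conditional Inference}
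\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tests are often made robust to weak identification by conditioning on the restricted fit, which makes them similar. We determine how much power this can cost. In a Gaussian shift experiment with a linear null hypothesis, the limit experiment at every regular null point, each level-$\alpha$ test has a conditional counterpart whose power is lower by at most $\rho(\alpha)$ at all alternatives simultaneously. The constant is explicit, equals about $0.08$ at the $5\%$ level, and tends to zero with $\alpha$. It depends neither on the alternative nor on the number of nuisance parameters, which may be infinite. The constant is also the best possible, already in the linear instrumental-variables model with heteroskedastic errors. The upper bound follows from Ehrhard's inequality, and the lower bound from a code whose erasures no value of the nuisance parameter can imitate. If either the dimension or the codimension of the null is fixed, the loss is of smaller order as $\alpha\to0$.
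\end{abstract}

\section{Introduction}\label{sec:intro}

When a nuisance parameter governs how well the alternative is identified, its local value cannot be estimated consistently, and a test must hold its level at every such value. There are two leading ways to obtain a powerful test under this constraint. One conditions on a sufficient statistic for the nuisance parameter, as \citet{Moreira2003} does in the linear instrumental-variables (IV) model. The test is then similar, and the best such test is given by a formula. The other drops similarity and searches numerically for a least favorable distribution, as in \citet{EMW2015}. This can only increase weighted average power, but the search is practical only with few nuisance parameters.

\citet{Tuvaandorj2026} shows that the first route is open in general likelihood models. On the quotient of the parameter space by observational equivalence, the null model is often regular even when the parameter is not identified, and a bootstrap that conditions on the restricted fit is then asymptotically similar. In the limit experiment, conditioning costs nothing against a single alternative (Theorem~5.4 there). That paper notes that the same conclusion does not follow for weighted average power, and computes a gap of about $0.005$ in a break-date problem. We ask how large the gap can be, over all models and all weights. This is what one needs to know in problems where the nonsimilar optimum cannot be computed.

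We find the exact answer. With $z_r\defeq\Phi^{-1}(1-r)$, let
\begin{equation}\label{eq:rho}
\rho(\alpha)\defeq\sup_{\alpha<r<1,\ \mu\ge0}\ \frac{\alpha}{r}\,\bigl[\Phi(z_\alpha-\mu)-\Phi(z_r-\mu)\bigr].
\end{equation}
Numerically, $\rho(\alpha)$ is $0.099$, $0.080$ and $0.059$ at $\alpha=0.10$, $0.05$ and $0.01$. First, for every level-$\alpha$ test there is a single similar test whose power falls short by at most $\rho(\alpha)$ at every alternative (Theorem~\ref{thm:upper}). Nothing is assumed about the set of alternatives, and the nuisance parameter may be a function. A nonsimilar test gains power by spending more than $\alpha$ at some values of the restricted fit. Validity limits how often it can do so, and a convexity property of Gaussian mixtures limits what the extra level buys (Lemma~\ref{lem:roc}).

Second, no smaller constant has this property, at any level (Theorem~\ref{thm:sharp}), even within the IV model (Corollary~\ref{cor:iv}). The expression in~\eqref{eq:rho} is the loss from conditioning in an extreme version of the two-instrument example of \citet{Cox1958}, in which an ancillary coin decides whether the measurement is noisy or exact. The nuisance score is complete, so it contains no such coin. We show that it can nevertheless simulate one.

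Third, approaching the constant at small levels requires both many nuisance parameters and many directions of departure. As $\alpha\to0$, $\rho(\alpha)$ is of order $1/z_\alpha$. If either number is fixed, the loss is $O((\log z_\alpha/z_\alpha)^{3/2})$, uniformly in the other (Theorem~\ref{thm:fixed}).

\paragraph*{Related literature.}
Similar tests are characterized by Neyman structure \citep[Chapter~4]{LehmannRomano2005}. Under weak identification, optimality within this class is studied by \citet{AMS2006}, \citet{Moreira2009}, \citet{MoreiraMoreira2019} and \citet{MontielOlea2020}, and \citet{AndrewsMikusheva2016} extend conditioning to functional nuisance parameters. The comparisons with nonsimilar tests that we know of concern a single alternative or are numerical and specific to a model. For example, \citet{AMS2008} find nearly equal two-sided power envelopes for similar and nonsimilar invariant tests in the homoskedastic IV model. We are not aware of an earlier bound that holds for all weights and all linear nulls. \citet{MRS2026} study the power lost by particular tests in the IV model, whereas our question concerns the class of similar tests as a whole. For nulls defined by inequalities, similarity can destroy power \citep{Andrews2012}.

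Several ingredients of our proofs are known. The inequality of \citet{Ehrhard1983} implies that a convex function of a Gaussian vector is distributed as a convex function of one Gaussian variable; see \citet{Valettas2019}. The Lipschitz bound that we derive from this is a one-dimensional case of the contraction theorem of \citet{Caffarelli2000}. The lower bound uses random coding with threshold decoding \citep{Shannon1957} and the converse argument of \citet{VerduHan1994}, at rates within the central limit window around capacity \citep{PPV2010}. The additional step is to control the decoder at every mean vector, whether or not it is a codeword.

Section~\ref{sec:setup} defines the price of similarity, and Section~\ref{sec:main} computes its largest value. Section~\ref{sec:fixed} considers fixed dimensions, and Section~\ref{sec:apps} gives applications. All proofs are in the Appendix.

\paragraph*{Notation.}
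We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_n$ for the density of $\cN(0,I_n)$, and $\Pb\defeq1-\Phi$, so that $\Pb(z_r)=r$, with $z_0=\infty$ and $z_1=-\infty$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, the unit vectors are $e_j$, and $\dto$ is convergence in distribution. A test is a measurable function with values in $[0,1]$, and $\alpha\in(0,1)$.

\section{Formulation in the limit experiment}\label{sec:setup}

We observe $Z=(Z_L,Z_\perp)$, with independent components
\[
Z_L\sim\cN(\kappa_L,I_d),\qquad Z_\perp\sim\cN(\kappa_\perp,I_k),
\]
and test $H_0:\kappa_\perp=0$, that is, $\kappa=(\kappa_L,\kappa_\perp)\in L\defeq\R^d\times\{0\}$. We allow $1\le d,k\le\infty$; an infinite-dimensional component is a sequence of independent unit-variance normal variables with square-summable means. At a regular point of a null model, $Z_L$ is the limit of the standardized nuisance score, or equivalently of the local position of the restricted fit, and $Z_\perp$ is the limit of the standardized efficient score \citep[Sections~3.2 and~5.1]{Tuvaandorj2026}.

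A test $\varphi$ has \emph{level} $\alpha$ if $\E_\kappa[\varphi]\le\alpha$ on $L$, and is \emph{similar} if $\E_\kappa[\varphi]=\alpha$ on $L$. Its \emph{conditional level} is
\[
r(t)\defeq\E_0[\varphi(t,Z_\perp)].
\]
By completeness of $Z_L$, the test is similar if and only if $r(Z_L)=\alpha$ almost surely. For a probability distribution $\cW$ on the means, let $V(\cW)$ and $V^{\mathrm s}(\cW)$ be the suprema of the weighted average power $\int\E_\kappa[\varphi]\,d\cW(\kappa)$ over level-$\alpha$ tests and over similar tests. For finitely supported $\cW$, the second supremum is attained by the test $\psi_{\cW}$ that rejects when
\[
A_{\cW}(Z)\defeq\int\exp\bigl(\kappa'Z-\tfrac12\|\kappa\|^2\bigr)\,d\cW(\kappa)
\]
exceeds its conditional null $(1-\alpha)$ quantile given $Z_L$; if $\cW(L)=1$, we set $\psi_{\cW}\equiv\alpha$. This is the Neyman--Pearson lemma applied conditionally, as in \citet[Theorem~5.4]{Tuvaandorj2026}.

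\begin{lemma}[Average and uniform loss]\label{lem:dual}
For $c\ge0$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every level-$\alpha$ test $\varphi$, there is a similar test $\psi$ with $\E_\kappa[\psi]\ge\E_\kappa[\varphi]-c$ for all $\kappa$.
\item $V(\cW)-V^{\mathrm s}(\cW)\le c$ for every $\cW$.
\item $V(\cW)-V^{\mathrm s}(\cW)\le c$ for every finitely supported $\cW$.
\end{enumerate}
\end{lemma}

\begin{definition}[Price of similarity]
The \emph{price of similarity} $\rho_{d,k}(\alpha)$ is the smallest $c$ for which the statements of Lemma~\ref{lem:dual} hold.
\end{definition}

\noindent A model restricts $\kappa$ to a set $C_1\supset L$. This does not change which tests are valid or similar, so $\rho_{d,k}(\alpha)$ bounds the loss for every $C_1$.

\paragraph*{Example: linear IV.}
With $K$ instruments, Gaussian errors and a known positive definite reduced-form covariance $\Sigma$, the reduced-form estimates are $R=(R_1',R_2')'\sim\cN((\beta\pi',\pi')',\Sigma)$, with $\pi\in\R^K$. Under $H_0:\beta=\beta_0$, the mean ranges over a $K$-dimensional subspace. After whitening and rotation, this is the experiment above with $d=k=K$, whether or not $\Sigma$ has the Kronecker form implied by homoskedasticity. The statistic $Z_L$ has a null distribution under every alternative, but it is informative about the direction of $\kappa_\perp$. The conditional testing problem is therefore easier at some values of $Z_L$ than at others.

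\section{The price of similarity}\label{sec:main}

\subsection{An upper bound}\label{sec:upper}

Given $Z_L$, the weighted alternative is a mixture of normal distributions for $Z_\perp$. The first result shows that, on the probit scale, power against a mixture responds to the level no faster than power against a single mean.

\begin{lemma}[Level and power]\label{lem:roc}
Let $G$ be a finitely supported distribution of means. Let $H(x)$ be the smallest type~II error probability among tests of $\cN(0,I_k)$ against $\int\cN(v,I_k)\,dG(v)$ with level $\Pb(x)$. Then, $H$ is increasing, $H\le\Phi$, and:
\begin{enumerate}[label=(\alph*)]
\item $\Phi^{-1}\circ H$ is Lipschitz with constant one;
\item $H$ is differentiable, $0\le H'\le\phi(0)$, and $H'$ is Lipschitz with constant $\phi(1)$.
\end{enumerate}
\end{lemma}

\noindent Thus, if the best level-$\alpha$ test has the power of a one-sided normal test with shift $\mu$, raising the level to $r$ adds at most $\Phi(z_\alpha-\mu)-\Phi(z_r-\mu)$.

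\begin{theorem}[Universal bound]\label{thm:upper}
For all $d,k\le\infty$ and every level-$\alpha$ test $\varphi$, there is a similar test $\psi$ such that
\[
\E_\kappa[\psi]\ \ge\ \E_\kappa[\varphi]-\rho(\alpha)\qquad\text{for all }\kappa .
\]
Equivalently, $\rho_{d,k}(\alpha)\le\rho(\alpha)$. As $\alpha\to0$, $z_\alpha\,\rho(\alpha)\to1/(e\sqrt{2\pi})$.
\end{theorem}

\noindent The supremum over $\mu$ in~\eqref{eq:rho} is attained at $\max\{0,(z_\alpha+z_r)/2\}$, so for $\alpha\le1/2$,
\[
\rho(\alpha)=\max\Bigl\{\alpha(1-\alpha),\ \max_{\alpha\le r\le1-\alpha}\frac\alpha r\Bigl[2\Phi\Bigl(\frac{z_\alpha-z_r}{2}\Bigr)-1\Bigr]\Bigr\}.
\]
At $\alpha=0.05$, the maximizer is near $r=0.155$. Concavity of power in the level, which holds in any experiment, would give only $\sup_r(\alpha/r)(1-\alpha/r)=1/4$ for these $\alpha$. The smaller value, and its convergence to zero, come from the Gaussian form of the limit experiment.

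\subsection{Sharpness}\label{sec:sharp}

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\alpha\in(0,1)$,
\[
\sup_{d,k<\infty}\rho_{d,k}(\alpha)=\rho(\alpha).
\]
\end{theorem}

\noindent To see what is required, suppose that $Z_L$ falls in a set $B$ with probability $q=\alpha/r$. Suppose also that the alternative can be detected almost without error off $B$, while on $B$ it looks like a normal shift of size $\mu$. A test that uses level $r$ on $B$ and almost none elsewhere then gains the amount in~\eqref{eq:rho} over every similar test. It is valid provided that \emph{no} value of $\kappa_L$ gives $B$ a probability above $q$.

The two regimes are easy to produce. Let $\kappa_L$ encode a message $J$, and let $\kappa_\perp$ have a large $J$th coordinate, which can be found only if $J$ is decoded from $Z_L$. Then, $B$ is the event that decoding fails. The difficulty is validity, since a null mean that is not a codeword can make decoding fail with probability near one. The next lemma provides a decoder with two ways of failing, an erasure $E$ and an alarm $F$. Any mean that makes erasures more frequent makes alarms much more frequent. Write $P_h\defeq\cN(h,I_n)$.

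\begin{lemma}[Erasures and alarms]\label{lem:code}
For all $\varepsilon\in(0,1/2)$ and $\eta>0$, there are $p\in(0,\varepsilon)$, integers $n$ and $M$, vectors $h_1,\dots,h_M\in\R^n$ and a Borel partition of $\R^n$ into sets $D_1,\dots,D_M,E,F$ with the following properties. Let $J$ be uniform on $\{1,\dots,M\}$, let $T\,\vert\,J\sim P_{h_J}$, and let $w_j(t)\defeq\Pr(J=j\,\vert\,T=t)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\Pr(T\notin D_J\cup E)\le\varepsilon p$;
\item $\Pr(w_J(T)\le\eta)\ge(1-\varepsilon)p$;
\item $P_h(E)\le(1+\varepsilon)p+\varepsilon P_h(F)$ for every $h\in\R^n$.
\end{enumerate}
\end{lemma}

\noindent The proof of Theorem~\ref{thm:sharp} uses a number of independent copies of this code proportional to $1/p$, and takes $B$ to be the event that there is an erasure and no alarm.

\section{Where the price is smaller}\label{sec:fixed}

The construction above needs $Z_L$ to carry much information about $\kappa_\perp$. This is impossible if either component has low dimension.

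\begin{theorem}[Fixed dimension or codimension]\label{thm:fixed}
For every positive integer $\nu$, there is a constant $C_\nu$ such that, whenever $\min(d,k)=\nu$ and $z_\alpha\ge2$,
\[
\rho_{d,k}(\alpha)\le C_\nu\Bigl(\frac{\log z_\alpha}{z_\alpha}\Bigr)^{3/2}.
\]
In particular, $\rho_{d,k}(\alpha)/\rho(\alpha)\to0$ as $\alpha\to0$, uniformly in $\max(d,k)\le\infty$.
\end{theorem}

\noindent To first order, using level $r(t)$ in place of $\alpha$ changes power in proportion to $\log(r(t)/\alpha)/z_\alpha$. In fixed dimension, the factor of proportionality can be taken to depend on the alternative alone. Validity and Jensen's inequality then make the average first-order gain nonpositive. The theorem agrees qualitatively with the small gaps found numerically, but it is not a useful numerical bound at conventional levels, and we do not claim that its exponent is optimal.

\section{Applications}\label{sec:apps}

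\subsection{Regular null models}

The following condition holds at a regular point of the null in the sense of \citet[Definition~1]{Tuvaandorj2026}, for local alternatives along paths that are differentiable in quadratic mean with scores in a finite-dimensional space. The full model need not be identified.

\begin{assumption}[Local experiment]\label{ass:lan}
For a set $C_1$ with $L\subset C_1\subset\R^{d+k}$, $d+k<\infty$, the data have distribution $P_{n,\kappa}$, $\kappa\in C_1$. Under $P_{n,0}$, $Z_n\dto\cN(0,I_{d+k})$ and $\log(dP_{n,\kappa}/dP_{n,0})=\kappa'Z_n-\frac12\|\kappa\|^2+o_p(1)$ for each $\kappa\in C_1$.
\end{assumption}

\begin{corollary}[Local power]\label{cor:lan}
Under Assumption~\ref{ass:lan}, let $\varphi_n$ be any tests with $\limsup_n\E_{n,\kappa}[\varphi_n]\le\alpha$ for all $\kappa\in L$.
\begin{enumerate}[label=(\alph*)]
\item If $\E_{n,\kappa}[\varphi_n]$ converges for every $\kappa\in C_1$, there are tests $\psi_n(Z_n)$ whose rejection probability tends to $\alpha$ on $L$ and to a limit of at least $\lim_n\E_{n,\kappa}[\varphi_n]-\rho(\alpha)$ at every $\kappa\in C_1$.
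\item For every finitely supported $\cW$ on $C_1$,
\[
\limsup_n\int\E_{n,\kappa}\bigl[\varphi_n-\psi_{\cW}(Z_n)\bigr]\,d\cW(\kappa)\le\rho(\alpha).
\]
\end{enumerate}
\end{corollary}

\noindent The competitors include size-corrected bootstrap tests, Bonferroni tests and tests based on least favorable distributions. The guarantee is for a suitably chosen statistic, such as $A_{\cW}$. It is not a guarantee for the conditional likelihood ratio test.

Theorem~\ref{thm:upper} also applies directly to two infinite-dimensional limit experiments. In the break-date problem of \citet{EMW2015}, one observes a Brownian bridge with a drift, and the drifts under a given break date form a line, so $d=1$ and $k=\infty$. In the moment-condition problem of \citet{AndrewsMikusheva2016}, one observes a Gaussian process whose mean vanishes at the hypothesized parameter. For means in the reproducing kernel Hilbert space of the process, the null is a closed subspace with codimension at most the number of moments. Theorem~\ref{thm:fixed} covers both.

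\subsection{Instrumental variables}

\begin{corollary}[Exact price in the IV model]\label{cor:iv}
In the IV example of Section~\ref{sec:setup}, the supremum of $V(\cW)-V^{\mathrm s}(\cW)$ over the number of instruments, the covariance $\Sigma$ and the weights on $(\beta,\pi)$ equals $\rho(\alpha)$. The supremum is unchanged if $\beta_0=0$, $\Sigma$ is diagonal and the weights are concentrated on $\beta=1$.
\end{corollary}

\noindent A diagonal $\Sigma$ arises when the instruments are group indicators and the reduced-form errors are uncorrelated, with variances that differ across groups.

\subsection{Comparison with invariance}

The second repair in \citet{Tuvaandorj2026}, orbit completion, gives a test that depends on $Z_\perp$ alone. This stronger restriction has no comparable guarantee.

\begin{proposition}[Price of invariance]\label{prop:inv}
Let $d=1$ and $\varepsilon>0$. There are $k<\infty$ and a finitely supported $\cW$ such that $V^{\mathrm s}(\cW)\ge1-\varepsilon$, while every level-$\alpha$ test based on $Z_\perp$ has weighted average power at most $\alpha+\varepsilon$.
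\end{proposition}

\section{Conclusion}\label{sec:conclusion}

At a regular null point, conditioning on the restricted fit costs at most $\rho(\alpha)$ in local power, about eight percentage points at the $5\%$ level, and this value cannot be lowered. Discarding the restricted fit can cost everything. The weights that approach $\rho(\alpha)$ are artificial and of very high dimension. The exact price for given $d$ and $k$, in particular for one nuisance parameter, remains open.

\appendix
\section{Proofs}\label{app:proofs}

Let $P$ be a normal distribution with identity covariance on a Euclidean space. We use two inequalities. By \citet{Ehrhard1983}, for convex sets $A,B$ of positive probability and $s\in[0,1]$,
\begin{equation}\label{eq:ehrhard}
\Phi^{-1}\bigl(P(sA+(1-s)B)\bigr)\ge s\,\Phi^{-1}(P(A))+(1-s)\,\Phi^{-1}(P(B)).
\end{equation}
By the Gaussian isoperimetric inequality \citep{Borell1975,SudakovTsirelson1978}, the open $\delta$-neighborhood $A^\delta$ of a Borel set $A$ satisfies
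\begin{equation}\label{eq:iso}
P(A^\delta)\ge\Phi\bigl(\Phi^{-1}(P(A))+\delta\bigr).
\end{equation}
The normal hazard $\lambda\defeq\phi/\Pb$ is increasing, and
\begin{equation}\label{eq:hazard}
\log\frac{\Pb(x)}{\Pb(x')}=\int_x^{x'}\lambda(y)\,dy,\qquad y\le\lambda(y)\le y+1\quad\text{for }y\ge0 .
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Integration shows that (a) implies (b), and (b) contains (c). Assume (c) and fix $\varphi$. The similar tests form a closed, bounded and convex subset of $L^2$ of the distribution with $\kappa=0$, hence a weakly compact set. Each map $\psi\mapsto\E_\kappa[\psi]$ is weakly continuous, because the likelihood ratios are square integrable. For a finite set $\mathcal K$ of means, the vectors $(\E_\kappa[\psi]-\E_\kappa[\varphi]+c)_{\kappa\in\mathcal K}$, with $\psi$ similar, therefore form a compact convex set. If this set missed the nonnegative orthant, a strictly separating hyperplane would give weights $\cW$ on $\mathcal K$ with $V^{\mathrm s}(\cW)<\int\E_\kappa[\varphi]\,d\cW-c$, contrary to (c). So some similar test satisfies the inequalities in (a) on $\mathcal K$. By compactness, one satisfies them for all $\kappa$.
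\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:roc}]
The constant test shows that $H\le\Phi$. If $G$ is concentrated at zero, then $H=\Phi$ and the claims hold. Otherwise, the log-likelihood ratio
\[
S(y)\defeq\log\int\exp\bigl(v'y-\tfrac12\|v\|^2\bigr)\,dG(v)
\]
is a function on the finite-dimensional span of the support of $G$. It is convex, real analytic and unbounded above. Its null distribution function $F_S$ is therefore continuous, and strictly increasing on $(\inf S,\infty)$. Applying~\eqref{eq:ehrhard} to the sublevel sets of $S$ shows that $\Phi^{-1}\circ F_S$ is a concave increasing bijection from this interval onto $\R$. Its inverse $f$ is convex and increasing, and $S=f(\xi)$, where $\xi\sim\cN(0,1)$ under the null. The Neyman--Pearson test with level $\Pb(x)$ accepts when $\xi\le x$. Hence,
\[
H(x)=\int_{-\infty}^xe^{f(y)}\phi(y)\,dy,\qquad H(\infty)=1 .
\]
Fix $x$, let $\mu$ be a subgradient of $f$ at $x$, and put $u\defeq x-\mu$. Convexity gives $H'(y)\ge H'(x)\phi(y-\mu)/\phi(u)$ for all $y$. Integrating on each side of $x$,
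\begin{equation}\label{eq:twosides}
H(x)\ge H'(x)\frac{\Phi(u)}{\phi(u)},\qquad 1-H(x)\ge H'(x)\frac{\Pb(u)}{\phi(u)} .
\end{equation}
Let $u_0\defeq\Phi^{-1}(H(x))$. The ratio $\Phi/\phi$ increases and $\Pb/\phi$ decreases. Using the first inequality if $u\ge u_0$ and the second otherwise, we obtain $H'(x)\le\phi(u_0)$. This is $(\Phi^{-1}\circ H)'(x)\le1$, which proves (a). Adding the inequalities in~\eqref{eq:twosides} gives $H'(x)\le\phi(u)\le\phi(0)$. Finally, $H'$ is locally Lipschitz, and where $f$ is differentiable, $|H''(x)|=|u|H'(x)\le|u|\phi(u)\le\phi(1)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:dual}, it suffices to consider a finitely supported $\cW$. Draw $\kappa\sim\cW$, then draw $Z$ with mean $\kappa$, and write $T\defeq Z_L$. Given $T=t$, the distribution of $Z_\perp$ is a normal mixture, with mixing distribution the conditional distribution of $\kappa_\perp$. Let $H_t$ be the corresponding function in Lemma~\ref{lem:roc}. The average type~II error probability of $\psi_{\cW}$ is $\E[H_T(z_\alpha)]$. That of a level-$\alpha$ test $\varphi$ with conditional level $r(\cdot)$ is at least $\E[H_T(z_{r(T)})]$. Hence,
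\begin{equation}\label{eq:gap}
\int\E_\kappa[\varphi]\,d\cW(\kappa)-V^{\mathrm s}(\cW)\le\E\bigl[H_T(z_\alpha)-H_T(z_{r(T)})\bigr].
\end{equation}
Moreover, $T$ has the same distribution under $\kappa$ as under the null mean $(\kappa_L,0)$, so
\begin{equation}\label{eq:budget}
\E[r(T)\,\vert\,\kappa]=\E_{(\kappa_L,0)}[\varphi]\le\alpha .
\end{equation}
Fix $t$ and write $H_t(z_\alpha)=\Phi(z_\alpha-\mu)$, where $\mu\ge0$ because $H_t\le\Phi$. For $\alpha<r<1$, Lemma~\ref{lem:roc}(a) gives $H_t(z_r)\ge\Phi(z_r-\mu)$, and so
\[
H_t(z_\alpha)-H_t(z_r)\le\frac r\alpha\,\rho(\alpha).
\]
This also holds at $r=1$ by continuity, and for $r\le\alpha$ because the left side is then nonpositive. By~\eqref{eq:budget}, the right side of~\eqref{eq:gap} is at most $\rho(\alpha)$.

For the last claim, let $z\defeq z_\alpha\to\infty$. By~\eqref{eq:hazard},
\begin{equation}\label{eq:quantile}
z-z_{u\alpha}=\frac{\log u}{z}\,\bigl(1+O(1/z)\bigr)\qquad\text{uniformly for }z^{-2}\le u\le z^2 .
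\end{equation}
For $r=u\alpha$ with $1<u\le z^2$, the expression in~\eqref{eq:rho} is thus at most $(1+o(1))\phi(0)(\log u)/(uz)$, and $(\log u)/u\le1/e$. For $u>z^2$, it is at most $z^{-2}$. The choice $u=e$, $\mu=z$ gives $(1+o(1))\phi(0)/(ez)$.
\end{proof}

\subsection{Sharpness}

The codewords will have coordinates $\pm a$ for a large $a$. The decoder uses three functions of a scalar: $g$ to decode, $u$ to recognize a true erasure, and $v$ to raise an alarm. In the next lemma, $\E_x$, $\Var_x$ and $\Cov_x$ refer to an argument $\xi\sim\cN(x,1)$.

\begin{lemma}[Three functions]\label{lem:three}
For every $A>0$, there are $a>0$ and constants $c_1>0$, $c_2\in\R$ such that
\[
g(t)\defeq\log(1+e^{-2at}),\qquad u(t)\defeq\cos(2\pi t/a),\qquad v(t)\defeq c_1e^{-at/2}+c_2t
\]
satisfy $\E_a[g]<\log2$ and:
\begin{enumerate}[label=(\alph*)]
\item $\E_x[u]\le\E_a[u]$ for all $x\in\R$, and $\Cov_a(u,g)>0$;
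\item $\E_x[v]-\E_a[v]\ge\E_x[g]-\E_a[g]$ for all $x\in\R$;
\item $0<\Var_a(v)\le\Var_a(g)/A^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\to\infty$. Since $\phi(y/a-a)=\phi(a)\exp(y-y^2/(2a^2))$, the substitution $t=y/a$ and dominated convergence give, for $i\in\{1,2\}$ and $j\in\{0,2\}$,
\begin{equation}\label{eq:moments}
\E_a[g(\xi)^i\xi^j]=(1+o(1))\,\frac{\phi(a)}{a^{1+j}}\int_{\R}y^j\log^i(1+e^{-2y})\,e^y\,dy .
\end{equation}
The integrals are finite and positive. Thus, $\E_a[g]\to0$, and $\Var_a(g)$ is of exact order $\phi(a)/a$.

(a) With $\omega\defeq2\pi/a$, $\E_x[u]=e^{-\omega^2/2}\cos(\omega x)$ attains its maximum at $x=a$. For $\omega\le1$, $u(t)-\E_a[u]\ge\omega^2(1/4-t^2/2)$. Hence, $\Cov_a(u,g)\ge\omega^2\E_a[g(\xi)(1/4-\xi^2/2)]$, which is positive for large $a$ by~\eqref{eq:moments}.

(b) We have $g''(t)=a^2/\cosh^2(at)$ and $e^{-at/2}\phi(t-x)=\E_x[e^{-a\xi/2}]\,\phi(t-x+a/2)$. Therefore,
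\[
\E_x[g'']\le\phi(0)\,\E_x[e^{-a\xi/2}]\int e^{at/2}g''(t)\,dt=c\,a\,\E_x[e^{-a\xi/2}],
\]
where $c\defeq\phi(0)\int e^{y/2}\cosh^{-2}y\,dy$ does not depend on $a$. Take $c_1\defeq4c/a$, so that the right side is $\E_x[v'']$. Then, $x\mapsto\E_x[v-g]$ is convex. Choose $c_2$ so that $\E_a[v']=\E_a[g']$, which puts its minimum at $x=a$.

(c) Since $|g'(t)|\le2ae^{-at/2}$ and $\E_a[e^{-a\xi/2}]=e^{-3a^2/8}$, we have $c_2=O(ae^{-3a^2/8})$. Also, $\E_a[e^{-a\xi}]=e^{-a^2/2}$. Hence, $\Var_a(v)\le2c_1^2e^{-a^2/2}+2c_2^2=O(\phi(a)/a^2)$, which is $o(\Var_a(g))$. The variance is positive because $v$ is not constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Put $b\defeq\log(2/\varepsilon)$, and fix $A\ge8$ with $(A-1)\varepsilon\ge6b$. Take $a,g,u,v$ from Lemma~\ref{lem:three}, and let
\[
\sigma^2\defeq\Var_a(g),\qquad\tau^2\defeq\Var_a(v),\qquad\gamma\defeq\Cov_a(u,g)/(2\sigma)>0 .
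\]
Next, fix a number $\zeta$ that is sufficiently large in terms of these constants, and put $p\defeq\Pb(\zeta)<\varepsilon$ and $\Delta\defeq\zeta^{-2}$. Finally, let $n\to\infty$ with everything else fixed.

\paragraph*{Step 1: The code and the partition.}
For $s\in\{-1,1\}^n$ and $t\in\R^n$, define
\begin{gather*}
X_s(t)\defeq\sum_{i\le n}\frac{g(s_it_i)-\E_a[g]}{\sigma\sqrt n},\qquad
Y_s(t)\defeq\sum_{i\le n}\frac{v(s_it_i)-\E_a[v]}{\tau\sqrt n},\\
U(t)\defeq\sum_{i\le n}\frac{u(t_i)-\E_a[u]}{\sqrt n}.
\end{gather*}
Let $m_0(t)\defeq2^{-n}\sum_s\phi_n(t-as)$, $M_0\defeq\exp\{n(\log2-\E_a[g])-(\zeta+2\Delta)\sigma\sqrt n\}$ and $M\defeq\lceil M_0\rceil$. Then,
\begin{equation}\label{eq:lr}
\frac{\phi_n(t-as)}{m_0(t)}=\prod_{i\le n}\frac{2}{1+e^{-2as_it_i}}=M_0\exp\bigl\{\sigma\sqrt n\,(\zeta+2\Delta-X_s(t))\bigr\}.
\end{equation}
For sign vectors $s^1,\dots,s^M$ to be chosen, put $h_j\defeq as^j$, $X_j\defeq X_{s^j}$ and $Y_j\defeq Y_{s^j}$. Let $\mathcal R\defeq\{y:\|y\|^2\le n+n^{2/3},\ \|y\|_\infty\le(\log n)^{2/3}\}$, and define
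\begin{align*}
D_j&\defeq\{t:\ X_j\le\zeta,\ \ X_l>\zeta+\Delta\text{ for all }l\ne j,\ \ Y_j\le\zeta+b/\zeta,\ \ t-h_j\in\mathcal R\},\\
E&\defeq\{t:\ X_l>\zeta\text{ for all }l,\ \ U>\gamma\zeta\}.
\end{align*}
These sets are disjoint. Let $F$ be the complement of their union.

The left side of~\eqref{eq:lr} averages to one over $s$. If $s^1,\dots,s^M$ are independent and uniform, each $s^l$ with $l\ne J$ is independent of $T$, so Markov's inequality gives
\begin{equation}\label{eq:confusion}
\Pr\bigl(X_l(T)\le\zeta+\Delta\text{ for some }l\ne J\bigr)\le\frac{M-1}{M_0}e^{-\Delta\sigma\sqrt n}\le e^{-\Delta\sigma\sqrt n}.
\end{equation}
Fix sign vectors for which the probability on the left is at most $e^{-\Delta\sigma\sqrt n}$.

\paragraph*{Step 2: Part (a).}
Whatever the code, the variables $s_i^JT_i$ are i.i.d.\ $\cN(a,1)$, and $u$ is even. By the central limit theorem, $X_J(T)$ and $Y_J(T)$ are asymptotically standard normal, and $(X_J(T),U(T))\dto(X,2\gamma X+U')$, where $X\sim\cN(0,1)$ and $U'$ is an independent centered normal variable with variance at most one. Also, $\Pr(T-h_J\in\mathcal R)\to1$. Outside the event in~\eqref{eq:confusion}, $T\notin D_J\cup E$ requires that $T-h_J\notin\mathcal R$, or $Y_J>\zeta+b/\zeta$, or both $X_J>\zeta$ and $U\le\gamma\zeta$. By~\eqref{eq:hazard},
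\[
\limsup_n\Pr(T\notin D_J\cup E)\le\Pb(\zeta+b/\zeta)+p\,\Pb(\gamma\zeta)\le p\bigl(\varepsilon/2+\Pb(\gamma\zeta)\bigr)<\varepsilon p .
\]

\paragraph*{Step 3: Part (b).}
Let $m$ be the density of $T$, so that $w_J(T)=\phi_n(T-h_J)/(Mm(T))$. By Markov's inequality, $m_0(T)\le n\,m(T)$ with probability at least $1-1/n$. If also $X_J(T)>\zeta+3\Delta$, then~\eqref{eq:lr} gives $w_J(T)\le ne^{-\Delta\sigma\sqrt n}$, which is below $\eta$ for large $n$. Hence,
\[
\liminf_n\Pr(w_J(T)\le\eta)\ge\Pb(\zeta+3\Delta)\ge p\,e^{-3\Delta(\zeta+2)}>(1-\varepsilon)p .
\]

\paragraph*{Step 4: A mean that violates (c) is near a codeword.}
Suppose that, along a subsequence, there are $h=h^{(n)}\in\R^n$ with
\begin{equation}\label{eq:violation}
P_h(E)>(1+\varepsilon)p+\varepsilon P_h(F).
\end{equation}
By Lemma~\ref{lem:three}(a), $U$ has nonpositive mean under $P_h$. As $|u|\le1$, Hoeffding's inequality gives $P_h(E)\le e^{-\gamma^2\zeta^2/2}$. With~\eqref{eq:violation},
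\begin{equation}\label{eq:smallrest}
P_h(E\cup F)\le(2/\varepsilon)\,e^{-\gamma^2\zeta^2/2}.
\end{equation}
Since $|g'|\le2a$, each $X_j$ is Lipschitz with constant $2a/\sigma$. It is at most $\zeta$ on $D_j$ and exceeds $\zeta+\Delta$ on $D_l$ for $l\ne j$. These sets are therefore at distance at least $\delta_0\defeq\sigma/(2a\zeta^2)$ from each other, and $\delta_0\le1$ for large $\zeta$.

If $P_h(D_j)\le1/4$ for all $j$, some union $D$ of these sets has $1/4\le P_h(D)\le1/2$. Then, $D^{\delta_0}\setminus D\subset E\cup F$, and~\eqref{eq:iso} gives $P_h(E\cup F)\ge\delta_0\phi(1)$. For large $\zeta$, this contradicts~\eqref{eq:smallrest}. So there is $j=j_n$ with $P_h(D_j)>1/4$. In particular, $P_h(t-h_j\in\mathcal R)>1/4$, and for large $n$ this forces
\begin{equation}\label{eq:near}
\|h-h_j\|_\infty\le(\log n)^{2/3}+1,\qquad\|h-h_j\|^2\le2n^{2/3}.
\end{equation}
The first bound holds because $\Pb(1)<1/4$. The second follows from Chebyshev's inequality, as $\|t-h_j\|^2$ has mean $n+\|h-h_j\|^2$ and variance $2n+4\|h-h_j\|^2$ under $P_h$.

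\paragraph*{Step 5: Normal approximation under that mean.}
For $f\in\{g,v\}$, both the derivative of $x\mapsto\Var_x(f)$ and the third absolute central moment of $f$ under $\cN(x,1)$ are at most $Ce^{C|x|}$ in absolute value, with $C$ independent of $n$. By~\eqref{eq:near}, these bounds are $n^{o(1)}$ on an interval containing $a$ and the means of all the $s_i^jt_i$ under $P_h$. The absolute differences between these means and $a$ sum to at most $\sqrt2\,n^{5/6}$. The variances of $X_j$ and $Y_j$ under $P_h$ therefore tend to one, and Lyapunov's condition holds. Thus, $X_j$ and $Y_j$, centered at their means, are asymptotically standard normal, with uniform convergence of the distribution functions.

Pass to a further subsequence along which the mean of $X_j$ converges to some $\delta\in[-\infty,\infty]$. Since $E\subset\{X_j>\zeta\}$,
\begin{equation}\label{eq:Ebound}
(1+\varepsilon)p\le\limsup_nP_h(E)\le\Pb(\zeta-\delta).
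\end{equation}
By~\eqref{eq:hazard}, $\delta\ge\log(1+\varepsilon)/(\zeta+1)\ge\varepsilon/(2\zeta)$. By Lemma~\ref{lem:three}(b), the mean of $Y_j$ is at least $\sigma/\tau$ times that of $X_j$, and $\sigma/\tau\ge A$. As $\delta>0$,
\begin{equation}\label{eq:Ybound}
\liminf_nP_h(Y_j>\zeta+b/\zeta)\ge\Pb(\zeta+b/\zeta-A\delta).
\end{equation}
The left side is at most $3/4$, because $P_h(D_j)>1/4$. Hence, $A\delta\le\zeta+b/\zeta+1\le2\zeta$, and $\delta\le\zeta/4$.

\paragraph*{Step 6: Part (c).}
The choice of $A$ and the lower bound on $\delta$ give $\zeta+b/\zeta-A\delta\le\zeta-\delta-2b/\zeta$. The right side is at least $\zeta/2$ for large $\zeta$. By~\eqref{eq:hazard},
\[
\Pb(\zeta+b/\zeta-A\delta)\ge\Pb(\zeta-\delta-2b/\zeta)\ge e^b\,\Pb(\zeta-\delta)=(2/\varepsilon)\,\Pb(\zeta-\delta).
\]
A point with $X_j\le\zeta$ lies neither in $E$ nor in any $D_l$ with $l\ne j$. If also $Y_j>\zeta+b/\zeta$, it lies in $F$. Since $P_h(X_j>\zeta)\to\Pb(\zeta-\delta)$, \eqref{eq:Ybound} and~\eqref{eq:Ebound} yield
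\[
\liminf_n\varepsilon P_h(F)\ge(2-\varepsilon)\,\Pb(\zeta-\delta)\ge\limsup_nP_h(E),
\]
which contradicts~\eqref{eq:violation}. So (a)--(c) all hold for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:upper}, only the lower bound is needed. Fix $r\in(\alpha,1)$, $\mu\ge0$ and $q\in(0,\alpha/r)$, and write $q=1-e^{-\vartheta}$. Below, $o(1)$ refers to $\varepsilon\to0$. Put $\ell\defeq2z_\varepsilon$ and $\eta\defeq\varepsilon^2e^{-\ell^2}$, take the code of Lemma~\ref{lem:code}, and let $N\defeq\lfloor\vartheta/p\rfloor$, so that $Np\to\vartheta$.

Let $d\defeq Nn$ and $k\defeq1+M^N$. Write $T=(T_1,\dots,T_N)$ for $Z_L$, split into blocks of length $n$. Write $Y$ for $Z_\perp$, with coordinates indexed by $0$ and by $j\in\{1,\dots,M\}^N$. Let $J$ be uniform on $\{1,\dots,M\}^N$, and let $\cW$ be the distribution of
\[
\kappa_L=(h_{J_1},\dots,h_{J_N}),\qquad\kappa_\perp=\mu e_0+\ell e_J .
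\]

\paragraph*{Step 1: A level-$\alpha$ test.}
Let $B$ be the set on which some block is in $E$ and no block is in $F$. Fix any $\kappa_L\in\R^d$, and let $f_i$ be the probability that $T_i\in F$. By Lemma~\ref{lem:code}(c), $E$ can be split into sets $E_i'$ and $E_i''$ that contain $T_i$ with probabilities at most $(1+\varepsilon)p$ and $\varepsilon f_i$. The blocks are independent, so
\begin{equation}\label{eq:B}
\Pr\nolimits_{\kappa_L}(T\in B)\le1-(1-(1+\varepsilon)p)^N+\varepsilon\sum_if_i\prod_{l\ne i}(1-f_l)\le q+o(1),
\end{equation}
uniformly in $\kappa_L$, because the sum is the probability of exactly one alarm.

Let $\hat J_i\defeq j$ if $T_i\in D_j$, and $\hat J_i\defeq1$ if $T_i\in E\cup F$. Consider the test that rejects if $Y_{\hat J}>\ell/2$, or if $T\in B$ and $Y_0>z_r$. By~\eqref{eq:B}, its null rejection probability is at most $\varepsilon+r(q+o(1))$, which is below $\alpha$ for small $\varepsilon$.

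Under $\cW$, Lemma~\ref{lem:code}(a) shows that $\hat J=J$ or $T\in B$, except with probability $N\varepsilon p\le\vartheta\varepsilon$. Also, $\Pr(Y_J\le\ell/2)=\varepsilon$, and $Y_0\sim\cN(\mu,1)$ is independent of $T$. With~\eqref{eq:B},
\begin{equation}\label{eq:valid}
1-V(\cW)\le q\,\Phi(z_r-\mu)+o(1).
\end{equation}

\paragraph*{Step 2: Similar tests.}
The posterior probability of $j$ is $\bar w_j(t)\defeq\prod_iw_{j_i}(t_i)$. Let
\[
Q(t)\defeq\sum_{j:\,\bar w_j(t)\le\eta}\bar w_j(t),\qquad
R_t\defeq\sum_{j:\,\bar w_j(t)\le\eta}\bar w_j(t)\,e^{\ell Y_j-\ell^2/2}.
\]
When $Y$ is standard normal, $R_t$ is independent of $Y_0$ and has mean $Q(t)$ and variance at most $\eta e^{\ell^2}=\varepsilon^2$. A similar test $\psi$ has conditional level $\alpha$ at almost every $t$. Its conditional type~II error probability under $\cW$ is thus at least
\begin{align*}
\E_0\bigl[(1-\psi(t,Y))\,e^{\mu Y_0-\mu^2/2}R_t\bigr]
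&\ge Q(t)\,\E_0\bigl[(1-\psi(t,Y))\,e^{\mu Y_0-\mu^2/2}\bigr]-\varepsilon\\
&\ge Q(t)\,\Phi(z_\alpha-\mu)-\varepsilon,
\end{align*}
the last step by the Neyman--Pearson lemma. By Lemma~\ref{lem:code}(b),
\[
\E[Q(T)]=\Pr(\bar w_J(T)\le\eta)\ge1-(1-(1-\varepsilon)p)^N=q-o(1).
\]
Hence, $1-V^{\mathrm s}(\cW)\ge q\,\Phi(z_\alpha-\mu)-o(1)$. Subtract~\eqref{eq:valid}, let $\varepsilon\to0$ and then $q\uparrow\alpha/r$, and take the supremum over $r$ and $\mu$.
\end{proof}

\subsection{Fixed dimension}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $z\defeq z_\alpha$. Constants depend only on $\nu$, and we may assume that $z$ is large. Fix a finitely supported $\cW$ and a level-$\alpha$ test, and use the notation of the proof of Theorem~\ref{thm:upper}.

\paragraph*{Step 1: Approximation of the conditional error.}
We construct functions $\Omega_x(\kappa)$, nondecreasing in $x\in[z,z+1]$, such that, for all these $x$,
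\begin{equation}\label{eq:approx}
\E\bigl|H_T(x)-\E[\Omega_x(\kappa)\,\vert\,T]\bigr|\le C\,\frac{\log z}{z}.
\end{equation}

Suppose that $k=\nu$, and let $\Omega_x(\kappa)\defeq\Phi(x-\|\kappa_\perp\|)$. The Neyman--Pearson bound at each $\kappa$ gives $H_T(x)\ge\E[\Omega_x(\kappa)\,\vert\,T]$. Since $\Pr(\chi^2_k>y^2)\le Cy^{k-2}e^{-y^2/2}$ for $y\ge1$, the test that rejects when $\|Z_\perp\|>x+\delta$ has level $\Pb(x)$ for a suitable $\delta=C(\log z)/z$. Its type~II error probability is at most $\Phi(x+\delta-\|\kappa_\perp\|)\le\Omega_x(\kappa)+\delta$. This gives~\eqref{eq:approx}.

Suppose instead that $d=\nu$, and let $\delta\defeq d\log(2z+2)/(z-1)\le1$. By~\eqref{eq:hazard},
\begin{equation}\label{eq:delta}
(2z+2)^d\,\Pb(y+\delta)\le\Pb(y)\qquad\text{for }y\ge z-1 .
\end{equation}
Partition $\R^d$ into the unit cubes of the integer lattice, and let $c(\kappa)$ be the cube containing $\kappa_L$. For each cube $c$ of positive weight, apply Lemma~\ref{lem:roc} to the distribution of $\kappa_\perp$ given $c(\kappa)=c$. Denote the resulting function by $H^c$, and the optimal test with level $\Pb(x)$ by $\varphi_{c,x}$. These tests are nonincreasing in $x$; if the distribution is concentrated at zero, we take the constant test. Let $\Omega_x(\kappa)\defeq1-\E_\kappa[\varphi_{c(\kappa),x+\delta}]$.

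Given $T=t$, take the maximum of $\varphi_{c,x+\delta}$ over the at most $(2z+2)^d$ cubes of positive weight that meet $t+[-z,z]^d$, or zero if there are none. By~\eqref{eq:delta}, this test has level $\Pb(x)$. Therefore,
\begin{equation}\label{eq:oneside}
H_T(x)\le\E[\Omega_x(\kappa)\,\vert\,T]+\Pr(\|T-\kappa_L\|_\infty>z\,\vert\,T),
\end{equation}
and the last term has mean at most $2d\,\Pb(z)$. For the reverse direction, let $\psi$ be the best similar test of size $\Pb(x)$, and put
\[
\psi_c(y)\defeq\min\Bigl\{1,\ \int\psi(t,y)\sup_{h\in c}\phi_d(t-h)\,dt\Bigr\}.
\]
This test has at least the power of $\psi$ whenever $\kappa_L\in c$. Its size is at most $(1+\phi(0))^d\,\Pb(x)\le\Pb(x-\delta)$, by~\eqref{eq:delta}. Using Lemma~\ref{lem:roc}(b),
\[
\E[H_T(x)]\ge\E[H^{c(\kappa)}(x-\delta)]\ge\E[H^{c(\kappa)}(x+\delta)]-\delta=\E[\Omega_x(\kappa)]-\delta .
\]
Together with~\eqref{eq:oneside}, this bounds the left side of~\eqref{eq:approx} by $4d\,\Pb(z)+\delta$.

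\paragraph*{Step 2: Approximation of its derivative.}
Let $s\defeq((\log z)/z)^{1/2}$ and $\omega(\kappa)\defeq(\Omega_{z+s}(\kappa)-\Omega_z(\kappa))/s\ge0$. By Lemma~\ref{lem:roc}(b), $H_t'(z)$ is within $s$ of $(H_t(z+s)-H_t(z))/s$. So~\eqref{eq:approx} gives
\begin{equation}\label{eq:deriv}
\E\bigl|H_T'(z)-\E[\omega(\kappa)\,\vert\,T]\bigr|\le Cs,\qquad\text{and hence}\qquad\E[\omega(\kappa)]\le C .
\end{equation}

\paragraph*{Step 3: The gain.}
Let $u(t)$ be $r(t)/\alpha$ truncated to $[z^{-2},z^2]$. By~\eqref{eq:budget}, $r(T)\le\alpha u(T)$ except with probability at most $z^{-2}$. By Lemma~\ref{lem:roc}(b) and~\eqref{eq:quantile}, the right side of~\eqref{eq:gap} is then at most
\[
z^{-2}+\E\bigl[H_T(z)-H_T(z_{\alpha u(T)})\bigr]\le\frac1z\,\E\bigl[H_T'(z)\log u(T)\bigr]+C\,\frac{\log^2z}{z^2}.
\]
By~\eqref{eq:deriv}, the expectation on the right is at most $\E[\omega(\kappa)\log u(T)]+Cs\log z$. Finally, $u\le r/\alpha+z^{-2}$, so~\eqref{eq:budget} gives $\E[\log u(T)\,\vert\,\kappa]\le\E[u(T)\,\vert\,\kappa]-1\le z^{-2}$. As $\omega\ge0$, the total is at most $Cs(\log z)/z=C((\log z)/z)^{3/2}$. The last statement of the theorem follows from Theorem~\ref{thm:upper}.
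\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Corollary~\ref{cor:lan}]
Every subsequence has a further subsequence along which $(Z_n,\varphi_n)\dto(Z,\chi)$ under $P_{n,0}$, for some $\chi$. By Le Cam's third lemma \citep[Theorem~6.6]{vanderVaart1998}, along it $\E_{n,\kappa}[\varphi_n]\to\E_\kappa[\varphi]$ for all $\kappa\in C_1$, where $\varphi(Z)\defeq\E[\chi\,\vert\,Z]$. This test has level $\alpha$.

(a) Take $\psi$ from Theorem~\ref{thm:upper}, and continuous tests $\psi^{(j)}$ with $\E_0|\psi^{(j)}-\psi|\to0$. If $j_n\to\infty$ slowly enough, then $(Z_n,\psi^{(j_n)}(Z_n))\dto(Z,\psi(Z))$ under $P_{n,0}$. By the third lemma, the power of $\psi_n\defeq\psi^{(j_n)}$ tends to $\E_\kappa[\psi]$ for every $\kappa\in C_1$.

(b) The test $\psi_{\cW}$ is continuous almost everywhere: it is constant, or it compares $\alpha$ with a conditional $p$-value that is continuous in $Z$ and uniformly distributed under the null. The weighted average power of $\psi_{\cW}(Z_n)$ thus tends to $V^{\mathrm s}(\cW)$, which is at least $V(\cW)-\rho(\alpha)$.
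\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iv}]
Theorem~\ref{thm:upper} gives the upper bound. Fix $d,k<\infty$ and a finitely supported $\cW$. For $\theta>0$, let $K\defeq d+k$, $\Lambda\defeq\operatorname{diag}(\theta I_d,\theta^{-1}I_k)$ and $\Sigma\defeq\operatorname{diag}(\Lambda^{-2},I_K)$. With $\beta_0=0$, the nuisance and efficient components are $R_2$ and $\Lambda R_1$. Map $\kappa$ to $\beta=1$ and $\pi=(\kappa_L,\theta\kappa_\perp)$. The two components then have means $(\kappa_L,\theta\kappa_\perp)$ and $(\theta\kappa_L,\kappa_\perp)$.

In these coordinates, the classes of level-$\alpha$ and similar tests do not depend on $\theta$. As $\theta\to0$, the alternatives converge in total variation to those of the original experiment with extra coordinates of mean zero. Ignoring or integrating out the extra coordinates preserves level, similarity and power. The gap in the IV model therefore tends to $V(\cW)-V^{\mathrm s}(\cW)$, and Theorem~\ref{thm:sharp} completes the proof.
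\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
Let $\cW$ be uniform on the means $(\ell j,\ell e_j)$, $j=1,\dots,k$. Let $\hat J$ minimize $|Z_L-\ell j|$, and reject when the $\hat J$th coordinate of $Z_\perp$ exceeds $z_\alpha$. This test is similar. Its power is at least $\Phi(\ell-z_\alpha)-2\Pb(\ell/2)$, which exceeds $1-\varepsilon$ for large $\ell$, whatever $k$. The averaged likelihood ratio of $Z_\perp$ alone has null variance at most $e^{\ell^2}/k$. A level-$\alpha$ test based on $Z_\perp$ thus has weighted average power at most $\alpha+(e^{\ell^2}/k)^{1/2}$. Take $k$ large.
\end{proof}

\end{document}
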